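# How close can an L-smoothing spline come to Pinsker's bound?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For equispaced knots and a Sobolev ball of integer smoothness $r$, we minimize the maximal integrated mean squared error of the L-smoothing spline over all differential operators $L$ of order $m$, allowing $L$ to depend on the sample size. For even $r$ and large $m$, the minimum asymptotically exceeds Pinsker's bound by the fraction $\exp\{-\pi\sqrt{6m}+O(\log m)\}$. For odd $r$ we obtain upper and lower bounds of this form with different constants. When the error is computed from the Green function, constant coefficients leave an excess of at least $cm^{-6}$, and, for even $r$, asymptotically translation-invariant kernels leave at least $c\,e^{-2\pi\sqrt m}$. For $m\ge2$ we also determine which piecewise continuous kernels are limits of equivalent kernels of order $m$.

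*Keywords:* Nonparametric regression; equivalent kernel; minimax risk; semiseparable kernel; rational approximation.

## 1. Introduction

Suppose that we observe

$$y_i=g(t_i)+\varepsilon_i,\qquad t_i=(i-\tfrac12)/n,\quad i=1,\dots,n,$$

with independent $N(0,\sigma^2)$ errors. Let $\mathscr L_m$ be the set of operators $L=\sum_{j=0}^m a_j(t)D^j$ with real $C^\infty$ coefficients on $[0,1]$ and $a_m$ nowhere zero. The L-smoothing spline $\hat g$ (Kimeldorf and Wahba, 1971) minimizes

$$\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1(Lf)^2. \tag{1}$$

The smoothing parameter is part of $L$. Fix an integer $r\ge1$ and the ball $\mathscr W=\{g:\|g\|^2+\|g^{(r)}\|^2\le Q^2\}$ in $L_2[0,1]$. The exact risk is $R_n(L)=\sup_{\mathscr W}E\|\hat g-g\|^2$, taken to be infinite if the minimizer of (1) is not unique.

Abramovich (1993) identified the equivalent kernel of $\hat g$ as the Green function $G=G_L$ of $L^*L+I$ under natural boundary conditions, and expressed the asymptotic mean squared error through it. Integrating that error and maximizing over $\mathscr W$ gives $\bar R_n(G_L)$, where

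$$\bar R_n(K)=\sup_{g\in\mathscr W}\|(I-K)g\|^2+\frac{\sigma^2}{n}\|K\|_2^2 \tag{2}$$

and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. This formula involves $m+1$ arbitrary coefficient functions. How small can they make it?

The benchmark is the asymptotic minimax risk (Pinsker, 1980; Nussbaum, 1985),

$$R_n^*=\min_{h>0}\Big\{Q^2h^{2r}+\frac{\sigma^2v}{nh}\Big\},\qquad v=\frac1{2\pi}\int H^2,\qquad H(\omega)=(1-|\omega|^r)_+ . \tag{3}$$

The minimax spline estimators of Speckman (1985) and Nussbaum (1985) are not of the form (1). For $r=2$ the cubic smoothing spline loses a factor 1.083 (Carter, Eagleson and Silverman, 1992). General operators have mostly been chosen to annihilate a favoured parametric model (Heckman and Ramsay, 2000), and we know of no earlier minimization of the maximal risk over $\mathscr L_m$.

Section 2 gives a converse to Abramovich's theorem by describing the kernels that L-splines can imitate. Section 3 shows that no fixed order attains (3), and that for even $r$ the smallest relative excess, as $n\to\infty$, is

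$$\exp\{-\pi\sqrt{6m}+O(\log m)\}.$$

This holds for both the exact risk and (2). Section 4 shows that, for (2), neither constant coefficients nor equivalent kernels of convolution type achieve this rate. Thus, although the knots are uniform and the smoothness condition is the same everywhere, the best L-splines of large order are not asymptotically translation invariant.

Throughout, $C$ and $c$ denote positive constants depending only on $r$. Limits in $n$ or $T$ are taken with all other parameters fixed.

## 2. The attainable equivalent kernels

We identify integral operators with their kernels. A kernel is *piecewise continuous* if it is uniformly continuous on each open rectangle of a finite grid. For an operator on $L_2$ of an interval or of the line, put

$$\operatorname{rk}K=\sup_x\ \operatorname{rank}\big(1_{(x,\infty)}\,K\,1_{(-\infty,x)}\big).$$

A bound on rk is preserved by weak limits. Block multiplication shows that $\operatorname{rk}(A+B)$ and $\operatorname{rk}(AB)$ are at most $\operatorname{rk}A+\operatorname{rk}B$. It is well known that spline kernels have small rk; see Andersen and Chen (2020) and Paltorp et al. (2026). We need the opposite implication.

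Let $u=(u_1,\dots,u_m)^\top$ be a basis of $\ker L$. Define $\nu(t)\in\mathbb R^m$ by $\nu^\top u^{(j)}=0$ for $j\le m-2$ and $\nu^\top u^{(m-1)}=1/a_m$. Every smooth curve $u$ with nonvanishing Wronskian, together with every smooth positive function $|\nu|$, comes from some $L\in\mathscr L_m$. Put

$$\Gamma(t,s)=u(t)^\top\Sigma(t\wedge s)u(s),\qquad \Sigma(t)=\int_0^t\nu\nu^\top .$$

Let $\mu$ be Lebesgue measure or the empirical measure of the knots. Write $\int G_\mu(\cdot,s)y(s)\,d\mu(s)$ for the minimizer of $\int(y-f)^2d\mu+\int(Lf)^2$, assumed unique. For Lebesgue measure $G_\mu=G$, and $0\le G\le I$. For the empirical measure put $W(t,s)=G_\mu(t,t_i)$ when $(i-1)/n<s<i/n$.

**Lemma 1.** *Let $R=(I+\Gamma)^{-1}$ on $L_2(\mu)$ and $\Omega=\int(Ru)u^\top d\mu$. Then*

$$G_\mu y=\Gamma Ry+(u-\Gamma Ru)^\top\Omega^{-1}\int (Ru)\,y\,d\mu . \tag{4}$$

*Moreover, $\operatorname{rk}G\le m$ and $\operatorname{rk}W\le m+1$.*

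**Proof.** By variation of constants, $f(t)=u(t)^\top(\xi+\int_0^t\nu\,Lf)$ with $\xi\in\mathbb R^m$. Minimizing over $Lf$ gives $f=u^\top\xi+\Gamma R(y-u^\top\xi)$, with value $\langle R(y-u^\top\xi),y-u^\top\xi\rangle_\mu$. Minimizing over $\xi$ gives (4), which is the formula of Kimeldorf and Wahba.

If the data vanish to the right of $x$, the minimizer on $[x,1]$ is a linear function of $f(x),\dots,f^{(m-1)}(x)$. Hence $\operatorname{rk}G\le m$. For $W$, the cell containing $x$ adds at most one dimension. □

The next lemma is a standard fact about nondegenerate curves (cf. Shapiro and Shapiro, 1991).

**Lemma 2.** *Given finitely many real $m\times m$ matrices with positive determinants, there is a smooth curve $u$ whose Wronski matrix $F=(u,u',\dots,u^{(m-1)})$ is always nonsingular and takes these values in the given order.*

**Proof.** Take a real companion matrix $A$, with $Ae_j=e_{j+1}$ for $j<m$, whose eigenvalues are distinct points of $\mathrm i\mathbb Z$. Then $e^{2\pi A}=I$. For $a\in C_c^\infty((0,2\pi),\mathbb R^m)$, the solution of $F'=F(A+ae_m^\top)$, $F(0)=I$, is a Wronski matrix. The derivative of $a\mapsto F(2\pi)$ at zero is

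$$a\mapsto\int_0^{2\pi}e^{tA}a(t)e_m^\top e^{-tA}\,dt .$$

It is onto, because the rows $e_m^\top e^{-tA}$ span $\mathbb R^m$. So the values $F(2\pi)$ cover a neighbourhood of $I$. Concatenation multiplies these values, and the group of matrices with positive determinant is connected. □

**Lemma 3.** *Let $m\ge2$. Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_q$, $q>m$, such that $\mu$ gives mass $|I_i|$ to the interior of $I_i$. Let $K$ be a real symmetric kernel that is constant on each $I_i\times I_j$, vanishes there if $\min(i,j)\le m$, and satisfies $0\le K\le I$ and $\operatorname{rk}K\le m$. Let $P$ be the orthogonal projection onto the span of $1_{I_1},\dots,1_{I_m}$. Then $P+K$ is a limit in $L_2(dt\,d\mu(s))$ of kernels $G_\mu$ with $L\in\mathscr L_m$.*

**Proof.** We may assume $\|K\|<1$. Then $\Gamma_0=(I-K)^{-1}-I$ is a nonnegative definite step kernel, and block inversion gives $\operatorname{rk}\Gamma_0\le m$. Write its values as $\Gamma_{jk}=\langle Z_j,Z_k\rangle$ for Euclidean vectors $Z_j$, with $Z_1=\dots=Z_m=0$.

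We use the predictor spaces of Akaike (1974). Let $E_i$ project onto the span of $Z_1,\dots,Z_i$, and put $\mathscr X_i=\operatorname{span}\{E_iZ_j:j\ge i\}$. A cut $x$ inside $I_i$ shows that $\dim\mathscr X_i\le m$. Also $Z_i\in\mathscr X_i$ and $E_{i-1}\mathscr X_i\subset\mathscr X_{i-1}$. If $X_i$ is a column of $m$ vectors spanning $\mathscr X_i$, then

$$Z_i=b_i^\top X_i,\qquad X_i=F_iX_{i-1}+\eta_i,\qquad X_0=0,$$

where the $\eta_i=X_i-E_{i-1}X_i$ are orthogonal for different $i$. An arbitrarily small perturbation makes every $F_i$ invertible and every $b_i$ nonzero. With $c_i^\top=b_i^\top F_i\cdots F_1\neq0$ we may therefore assume that

$$\Gamma_{jk}=c_j^\top(S_1+\dots+S_{j\wedge k})c_k,\qquad S_i\ge0,\quad S_1=\dots=S_m=0 .$$

The vectors $c_1,\dots,c_m$ do not affect this formula. Reset them to $c_i=\beta e_i$, with $\beta>0$.

Write $S_i=\sum_l\lambda_{il}w_{il}w_{il}^\top$ with $\lambda_{il}\ge0$ and unit vectors $w_{il}$. Lemma 2 gives a curve $u$ with nonvanishing Wronskian and points $\theta_1<\dots<\theta_q$ such that $u(\theta_i)=c_i$ and, for each $i>m$ and $l$, the vectors $u,\dots,u^{(m-2)}$ are orthogonal to $w_{il}$ at some point of $(\theta_{i-1},\theta_i)$. Here $m\ge2$ lets us complete these data to matrices with positive determinant.

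Reparametrize $u$ by a sequence of diffeomorphisms $[0,1]\to[\theta_1,\theta_q]$ that tend to $\theta_i$ inside $I_i$. For each $w_{il}$, the selected point at which $\nu$ is parallel to $w_{il}$ tends to the left end of $I_i$. Choose $|\nu|^2$ with mass $\lambda_{il}+o(1)$ in a sufficiently small neighbourhood of that point, and mass $o(1)$ outside these neighbourhoods. Inside $I_i$ we then have $u\to c_i$ and $\Sigma\to S_1+\dots+S_i$, boundedly.

By (4), $G_\mu$ converges to the same expression formed from $\Gamma_0$ and the step function $u_0=\sum c_i1_{I_i}$. Its first term is $K$. Its second term is unchanged when $u_0$ is divided by $\beta$. As $\beta\to\infty$, the function $u_0/\beta$ tends to $(1_{I_1},\dots,1_{I_m})^\top$, which $\Gamma_0$ annihilates. So the second term tends to $P$. □

**Theorem 1.** *Let $m\ge2$, and let $K$ be a real piecewise continuous kernel on $[0,1]^2$. There are $L_j\in\mathscr L_m$ with $G_{L_j}g\to Kg$ for every $g\in L_2$ if and only if $K$ is symmetric, $0\le K\le I$ and $\operatorname{rk}K\le m$. In that case one can also arrange that $\|G_{L_j}\|_2^2\to\|K\|_2^2+m$.*

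**Proof.** Necessity follows from Lemma 1. For sufficiency, take a fine partition refining the grid of $K$, with midpoints $x_i$. Form the step kernel with values $K(x_i,x_j)$ for $i,j>m$, and zero otherwise.

This kernel is nonnegative definite. It has $\operatorname{rk}\le m$, since by continuity each matrix $(K(x_j,x_k))_{k\le i\le j}$ has rank at most $m$. As the mesh tends to zero it tends to $K$ in $\|\cdot\|_2$, so after division by $1+o(1)$ it satisfies Lemma 3. Finally, $P\to0$ strongly and $\|P\|_2^2=m$. □

## 3. The smallest asymptotic mean squared error

Let $g_n$ be the step function with values $g(t_i)$. Then $E\hat g=Wg_n$, and the integrated variance is $\sigma^2\|W\|_2^2/n$. Since $\|g-g_n\|=O(1/n)$ on $\mathscr W$, the norm of $W(g-g_n)$ is $O(n^{-1/2})$ times the square root of that variance. Hence

$$R_n(L)=(1+O(n^{-1/2}))\,\bar R_n(W)\quad\text{uniformly in }L. \tag{5}$$

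Both risks can therefore be studied through (2).

Both bounds use products of the type introduced by Newman (1964), with the tapered nodes familiar in rational approximation (see Trefethen, Nakatsukasa and Weideman, 2021).

**Lemma 4.** *Fix $\alpha>0$, and let $z_j=\exp(\pi\sqrt{2j/\alpha})$ for $0\le j\le J$, $J\ge2$. With constants depending only on $\alpha$,*

$$\text{(a)}\ \prod_{i\ne j}\Big(\frac{z_i+z_j}{z_i-z_j}\Big)^2\le Cz_j^\alpha,\qquad\text{(b)}\ \prod_i\Big(\frac{z-z_i}{z+z_i}\Big)^2\le J^Cz^{-\alpha}\quad(0<z\le z_J/J).$$

**Proof.** Put $\theta_j=\log z_j$ and $\ell(\theta)=2\log\coth(|\theta|/2)$. This function decreases in $|\theta|$, decays exponentially and has integral $\pi^2$. The density $\alpha s/\pi^2$ gives mass one to each cell $[\theta_{j-1},\theta_j]$, and

$$\alpha\theta\le\int_0^\infty\ell(s-\theta)\frac{\alpha s}{\pi^2}\,ds\le\alpha\theta+C\qquad(\theta\ge0).$$

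For (a), take $\theta=\theta_j$. Each $\ell(\theta_i-\theta_j)$ is at most the integral over the cell adjoining $\theta_i$ on the side of $\theta_j$.

For (b), we may assume $\theta=\log z\ge0$. A cell not containing $\theta$ contributes at most the value of $\ell(\cdot-\theta)$ at its end nearer to $\theta$. A cell containing $\theta$ contributes $O(\log J)$, since it has mass one and density $O(\sqrt J)$. The range $s>\theta_J$ contributes $O(1)$. Thus $\sum_i\ell(\theta_i-\theta)\ge\alpha\theta-C\log J$. □

### 3.1. The lower bound

Let $k_0(t)=(2\pi)^{-1}\int H(\omega)e^{\mathrm i\omega t}d\omega$. On $L_2[0,T]$, let $H_T$ multiply $e_\omega=T^{-1/2}e^{\mathrm i\omega t}$, $\omega\in2\pi\mathbb Z/T$, by $H(\omega)$. Its kernel is $\sum_lk_0(t-s+lT)$. Since $k_0(t)=O(t^{-2})$, this differs from $k_0(t-s)$ by $O(1)$ in $\|\cdot\|_2$.

**Lemma 5.** *Let $0<\delta\le1$, and suppose that real kernels $K=K^{(n)}$ satisfy $\bar R_n(K)\le(1+\delta)R_n^*$ along a subsequence. There are $T\asymp n^{1/(2r+1)}$ such that the kernels $K_T(t,s)=T^{-1}K(t/T,s/T)$ satisfy*

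$$\|(I-K_T)g\|\le\|g^{(r)}\|+T^{-r}\|g\|,\qquad\|K_T\|_2^2\le(v+C\delta)T, \tag{6}$$

*and $\|K_T-H_T\|_2^2\le(C\delta+o(1))T$.*

**Proof.** Write the supremum in (2) as $Q^2T^{-2r}$, and put $V=\|K\|_2^2/T$. Then $T\ge \mathrm{const}\cdot n^{1/(2r+1)}$, and rescaling gives the first inequality. By (3), $\bar R_n(K)\ge(V/v)^{2r/(2r+1)}R_n^*$, so $V\le v+C\delta$.

The first inequality gives $\operatorname{Re}\langle K_Te_\omega,e_\omega\rangle\ge1-|\omega|^r-T^{-r}$. Expanding the square,

$$\|K_T-H_T\|_2^2\le(V-v+o(1))T .$$

In particular $V\ge v-o(1)$, so the variance term forces $T=O(n^{1/(2r+1)})$. □

For convolutions, lower bounds on rank come from Hankel matrices; see Widom (1966) for their root-exponential spectra and Song (2026) for a recent use. For general kernels we average over the position of the cut and over a dilation.

**Lemma 6.** *Let $m$ be large. If $K_T$ are piecewise continuous kernels on $[0,T]^2$ with $\operatorname{rk}K_T\le m$, then*

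$$\liminf_{T\to\infty}T^{-1}\|K_T-H_T\|_2^2\ge m^{-C}e^{-\pi\sqrt{6m}} .$$

**Proof.** Deform the path in $\int_0^1(1-\omega^r)e^{\mathrm i\omega t}d\omega$ into the vertical rays from 0 and 1. For $t>0$ this gives

$$k_0(t)=\sum_{l=-1}^1e^{\mathrm ilt}\int_0^\infty\phi_l(y)e^{-yt}dy,\qquad\phi_{\pm1}(y)=-\frac{ry}{2\pi}+O(y^2)\quad(y\to0),$$

with polynomials $\phi_l$. The complex measures

$$\mu_\pm=2^{-m}\sum_{j=0}^m\binom mj(\mp\mathrm i)^j\delta_{j\pi/2}$$

have total variation one and separate these three terms. Indeed, $\int e^{(\mathrm il-y)a}\mu_\pm(da)$ equals $2^{-m}(1+e^{-\pi y/2})^m$ for $l=\pm1$ respectively, and has modulus at most $2^{-m/2}$ for the other two values of $l$.

Use Lemma 4 with $\alpha=3/2$ and $J=\lfloor m/2\rfloor$. Put $S=m^3z_J$ and $s_j=\lambda S/z_j$, where $1\le\lambda\le2$. Then $m^3\le s_j\le 2S$ and $S^3\le m^9e^{\pi\sqrt{6m}}$. For a kernel $K$ and a cut $x$, let $A(K)$ be the matrix of order $2(J+1)>m$, indexed by pairs $(j,\varsigma)$ with $\varsigma=\pm$, whose entries are

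$$(s_js_k)^{1/4}e^{-\mathrm i(\varsigma s_j+\varsigma's_k)}\iint K(x+s_j+a,\ x-s_k-b)\,\mu_\varsigma(da)\,\mu_{\varsigma'}(db).$$

Because $\operatorname{rk}K_T\le m$, the matrix $A(K_T)$ is singular for almost all $(x,\lambda)$ at which it is defined.

Now take the kernel $k_0(t-s)$. Up to entries $O(S^{1/2}2^{-m/2})$, its matrix $A(k_0)$ is block diagonal, with blocks

$$(s_js_k)^{1/4}\int_0^{1/m}\phi_{\pm1}(y)\Big(\frac{1+e^{-\pi y/2}}2\Big)^{2m}e^{-y(s_j+s_k)}dy .$$

On this range the power is at least $e^{-\pi}$, and $-\operatorname{Re}\phi_{\pm1}(y)\ge cy$. So, up to errors of the same size, minus the Hermitian part of each block dominates the matrix with entries $c(s_js_k)^{1/4}(s_j+s_k)^{-2}$.

For the Cauchy matrix $\mathcal C=(1/(s_j+s_k))$, Lemma 4(a) gives

$$(\mathcal C^{-1})_{jj}=2s_j\prod_{k\ne j}\Big(\frac{s_j+s_k}{s_j-s_k}\Big)^2\le Cs_jz_j^{3/2}.$$

A positive definite matrix is at most its order times its diagonal. Applying this to $\mathcal C^{-1}$ gives $\mathcal C\ge cm^{-1}\operatorname{diag}(s_j^{-1}z_j^{-3/2})$. By Schur's product theorem,

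$$\big((s_j+s_k)^{-2}\big)\ge cm^{-1}\operatorname{diag}(s_j^{-2}z_j^{-3/2})\ge cm^{-1}S^{-3/2}\operatorname{diag}(s_j^{-1/2}).$$

Since $S=e^{O(\sqrt m)}$, the errors above are negligible, and every singular value of $A(k_0)$ is at least $cm^{-1}S^{-3/2}$. With $E(t,s)=K_T(t,s)-k_0(t-s)$, it follows that $\|A(E)\|_2^2\ge cm^{-2}S^{-3}$.

Integrate this over $\lambda\in[1,2]$ and over $x$ in an interval of length $T-O(1)$. The map $(x,\lambda)\mapsto(x+s_j+a,\ x-s_k-b)$ has Jacobian of modulus $S/z_j+S/z_k\ge(s_js_k)^{1/2}$. Each entry therefore contributes at most $\|E\|_2^2$, and

$$(m+2)^2\|E\|_2^2\ge cm^{-2}S^{-3}(T-O(1)).\qquad\square$$

### 3.2. The upper bound

Put

$$\gamma_r=\pi\sqrt6\quad(r\text{ even}),\qquad\gamma_r=\pi\sqrt{6(r+1)/(r+4)}\quad(r\text{ odd}).$$

The construction couples the frequencies $x-1$ and $x+1$, so that one set of poles serves both corners of $H$. Such coupling is familiar from recursive filter banks (Herley and Vetterli, 1993).

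**Lemma 7.** *Let $\epsilon=e^{-N}$ with $N$ large. There are real self-adjoint operators $G_1,G_2$ on $L_2(\mathbb R)$ such that $0\le G_1\le I$ and*

$$\|(I-G_1)g\|\le(1+N^C\epsilon)\|g^{(r)}\|,\qquad\|G_11_{[0,T]}\|_2^2\le(v+N^C\epsilon)T+C,$$

$$\|G_1-G_2\|\le\epsilon^{2r+1},\qquad\operatorname{rk}G_2\le N^2/\gamma_r^2+CN\log N .$$

**Proof.** *Construction of $G_1$.* Let $k$ be a large constant multiple of $\lceil N\rceil$. In Lemma 4 take the least $J\ge2$ with $z_J/J\ge\epsilon^{-1/\alpha}$, and put

$$p_\alpha(x)=(x+1)^k\prod_{j=0}^J(x+\epsilon^{1/\alpha}z_j),\qquad\rho_\alpha(x)=\frac{p_\alpha(-x)}{p_\alpha(x)} .$$

Then $|\rho_\alpha|<1$ for $x>0$, and

$$\deg p_\alpha=\frac{N^2}{2\pi^2\alpha}+O(N\log N),\qquad x^\alpha\rho_\alpha(x)^2\le N^C\epsilon\quad(0<x\le1). \tag{7}$$

Write $p=p_3$, $\rho=\rho_3$, $\tau=\rho^2/(1-\rho^2)$ and $x_0=\epsilon^{1/3}$. We claim that

$$x\tau(x)\le N^C\epsilon/(x+x_0)^2\qquad(0<x\le1). \tag{8}$$

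If $\rho^2\le\frac12$, this follows from (7). Otherwise (7) gives $x\le N^Cx_0$, and the factor $j=0$ gives $1-\rho^2\ge4xx_0/(x+x_0)^2$, which again yields (8).

With $a(x)=1-(1-x)^r$, define the rational functions

$$d(x)=\frac{p(x)^2}{a(x)}+\frac{p(-x)^2}{a(-x)},\qquad M(x)=\frac1{d(x)}\begin{pmatrix}p(x)^2&p(x)p(-x)\\p(x)p(-x)&p(-x)^2\end{pmatrix}.$$

Changing the sign of $x$ swaps the two coordinates, so we consider $x>0$. Put $a=a(x)$ and $b=(1+x)^r-1\ge|a|$. Then

$$M=\frac a\Delta\begin{pmatrix}1&\rho\\\rho&\rho^2\end{pmatrix},\qquad\Delta=1-\frac ab\rho^2\ge1-\rho^2\ge\frac{4x}{(1+x)^2}.$$

In particular $\|M(x)\|\le C(1+|x|)^{r+1}$ on the line.

For even $r$, let $H_1(\omega)=1-\omega^r$. For odd $r$, let

$$H_1(\omega)=1-\omega^r\,\frac{1-\rho_{r+1}(\omega)^2}{1+\rho_{r+1}(\omega)^2}.$$

In both cases $H_1$ is even and rational, has no real poles, and satisfies $1-|\omega|^r\le H_1\le1$. By (7), $\int_0^1(H_1-H)\le N^C\epsilon$.

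Let $G_1$ multiply the Fourier transform $\tilde g(\omega)$ by $H_1(\omega)$ for $|\omega|<\frac34$ and by zero for $|\omega|>\frac54$. For $|x|<\frac14$, let it act on the pair $(\tilde g(x-1),\tilde g(x+1))$ by the matrix $M(x)$.

*Variance.* For $0<x<\frac14$, the nonzero eigenvalue $\lambda$ of $M$ satisfies $a\le\lambda\le a+2a\tau<1$, by (8). Hence $0\le G_1\le I$. Also by (8),

$$\int_0^{1/4}(\lambda^2-a^2)\,dx\le C\int_0^{1/4}(x^2\tau+x^2\tau^2)\,dx\le N^C\epsilon .$$

The diagonal of the kernel of $G_1^2$ is $\pi^{-1}\big(\int_0^{3/4}H_1^2+\int_0^{1/4}\lambda^2\big)$ plus a bounded multiple of $\cos2t$. Integrating over $[0,T]$ proves the second assertion.

*Bias.* Only the coupled frequencies need attention. Put $\Lambda=\operatorname{diag}(1-a,1+b)=\operatorname{diag}(|x-1|^r,|x+1|^r)$. Then

$$I-M=\Lambda-\frac b\Delta ww^\top,\qquad w=(a\rho/b,\ 1)^\top,$$

and consequently

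$$\Lambda^2-(I-M)^2=\frac b\Delta\Big[(2+a+b-\lambda)ww^\top-(a+b)w_1(e_1w^\top+we_1^\top)\Big].$$

Since $2+a+b-\lambda\ge1$, completing the square bounds the right side below by

$$-\frac b\Delta(a+b)^2w_1^2\,I\ge-Cx^3\tau I\ge-N^C\epsilon I .$$

As $\Lambda\ge cI$, we obtain $(I-M)^2\le(1+N^C\epsilon)\Lambda^2$. This proves the first assertion.

*Construction of $G_2$.* Let $\chi(x)=1/(1+(3x)^{2k})$ and $\psi(t,x)=p(x)e^{\mathrm i(x-1)t}+p(-x)e^{\mathrm i(x+1)t}$. Let $G_2$ be the sum of the Fourier multiplier

$$\Phi(\omega)=H_1(\omega)\,\frac{1-\chi(\omega-1)-\chi(\omega+1)}{1+\omega^{2k}}$$

and the operator with kernel

$$G_3(t,s)=\frac1{2\pi}\int\frac{\chi(x)}{d(x)}\,\psi(t,x)\psi(-s,x)\,dx .$$

Thus $G_3$ applies $\chi(x)M(x)$ to each pair of frequencies $x\mp1$ and adds the results.

The following descriptions hold up to $Ce^{-ck}$ in operator norm. The part $|x|<\frac14$ of $G_3$ is the coupled part of $G_1$, and the part $|x|>\frac12$ is zero. On $[\frac14,1]$ we have $|\rho_\alpha|\le(3/5)^k$, so the remaining part is the multiplier $H_1(\omega)\chi(|\omega|-1)$ on $\frac12<|\omega|<\frac34$. On that set $\Phi$ equals $H_1(\omega)(1-\chi(|\omega|-1))$. It equals $H_1$ for $|\omega|<\frac12$ and zero for $|\omega|>\frac34$. Hence $\|G_1-G_2\|\le Ce^{-ck}\le\epsilon^{2r+1}$.

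*Rank.* The real rational function $\chi/d$ has no real poles, since $M$ is locally bounded and $p(x),p(-x)$ have no common zero. It therefore has at most $\deg p+k+r$ poles in the upper half-plane, counted with multiplicity. For $t>s$, close the contour there. A pole $x_*$ of order $l$ contributes a combination of the $l$ functions $\partial_x^j\psi(t,x_*)$, $j<l$, with coefficients depending only on $s$. So $\operatorname{rk}G_3\le\deg p+k+r$.

In the same way, the multiplier $\Phi$ has rk at most $3k$ for even $r$, and at most $3k+\deg p_{r+1}$ for odd $r$. Now use (7). □

**Lemma 8.** *In the setting of Lemma 7, for all large $T$ there is a real symmetric piecewise continuous kernel $K$ on $[0,T]^2$ with $0\le K\le I$, $\operatorname{rk}K\le\operatorname{rk}G_2+3r$, and*

$$\|(I-K)g\|\le(1+N^C\epsilon)\|g^{(r)}\|,\qquad\|K\|_2^2\le(v+N^C\epsilon)T .$$

*No boundary conditions are imposed on $g$.*

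**Proof.** Put $\epsilon'=\epsilon^{2r+1}$. Replacing $G_2$ by $(G_2+\epsilon'I)/(1+2\epsilon')$, we have $0\le G_2\le I$ and $\|G_1-G_2\|\le C\epsilon'$. Let $\zeta(t)=\zeta_0(t/T)$, where $\zeta_0\in C_c^\infty(0,1)$, $0\le\zeta_0\le1$, and $\zeta_0=1$ on $[\epsilon^3,1-\epsilon^3]$. Define

$$U=(D+\epsilon^2)^{-r}\zeta D^r,\qquad U_0=(D+\epsilon^2)^{-r}D^r .$$

By Leibniz's rule, $U$ is bounded from $L_2[0,T]$ to $L_2(\mathbb R)$, and $\|U-U_0\zeta\|\to0$. Put $B=U^*(I-G_2)U/\max(1,\|U\|^2)$. Then $0\le B\le I$. Since $\|D^rUg\|\le\|g^{(r)}\|$ and $\|Ug\|\le\epsilon^{-2r}\|g^{(r)}\|$, Lemma 7 gives $\|Bg\|\le(1+N^C\epsilon)\|g^{(r)}\|$.

Let $\Pi$ project onto piecewise polynomials of degree less than $r$ on $\lceil T/\epsilon\rceil$ equal cells, and set $K=\Pi(I-B)\Pi$. The bias bound follows from $\|(I-K)g\|\le\|Bg\|+2\|(I-\Pi)g\|$.

If $g$ vanishes to the right of $x$, then $(D+\epsilon^2)^rUg=0$ there, so $\operatorname{rk}U\le r$. Since $U$ is causal, $\operatorname{rk}U^*=0$. Together with $\operatorname{rk}\Pi\le r$, this gives the rank bound.

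Finally, up to $C\epsilon'+o(1)$ in operator norm, $I-B$ equals

$$\zeta G_1\zeta+(1-\zeta^2)+\zeta\big[(I-U_0)^*(I-G_1)+U_0^*(I-G_1)(I-U_0)\big]\zeta .$$

Here $\Pi$ has rank at most $CT/\epsilon$, the contraction $\Pi(1-\zeta^2)\Pi$ has rank at most $C\epsilon^2T$, and $\|(I-U_0)\zeta\|_2^2\le C\epsilon^2T$ by Plancherel's formula. Hence $\|K\|_2\le\|G_11_{[0,T]}\|_2+C\epsilon\sqrt T$. □

We can now answer the question of Section 1.

**Theorem 2.** *Let $R_{n,m}$ be the infimum over $L\in\mathscr L_m$ of either $R_n(L)$ or $\bar R_n(G_L)$. For all $m\ge m_0(r)$,*

$$1+m^{-C}e^{-\pi\sqrt{6m}}\le\liminf_{n\to\infty}\frac{R_{n,m}}{R_n^*}\le\limsup_{n\to\infty}\frac{R_{n,m}}{R_n^*}\le1+m^Ce^{-\gamma_r\sqrt m}.$$

*In particular, for even $r$ both limits equal $1+\exp\{-\pi\sqrt{6m}+O(\log m)\}$.*

**Proof.** The lower bound follows from Lemmas 1, 5 and 6. For the exact risk, use (5) and apply Lemma 6 with $m+1$.

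For the upper bound, choose $N=\gamma_r\sqrt m-C\log m$ so that the kernel of Lemma 8 has $\operatorname{rk}K\le m-2$. Let $h$ attain the minimum in (3), take $T=1/h$, and rescale $K$ to $[0,1]$. Then $\bar R_n(K)\le(1+N^C\epsilon)R_n^*$. Strong convergence of contractions is uniform on the compact set $\mathscr W$, so Theorem 1 gives operators with

$$\bar R_n(G_{L_j})\to\bar R_n(K)+m\sigma^2/n .$$

The last term is $o(R_n^*)$.

For the exact risk, take $T=(1-m/n)/h$, rescale $K$ to $[m/n,1]$ and extend it by zero. Let $\Pi_n$ project onto step functions on the $n$ equal cells. Then $K'=\Pi_nK\Pi_n$ has $\operatorname{rk}K'\le m$ and satisfies Lemma 3 for the empirical measure. So $P+K'$ is a Hilbert–Schmidt limit of kernels $W$. Its squared norm is at most $\|K\|_2^2+m$, and its maximal bias is at most $(1+N^C\epsilon)Qh^r+O(1/n)$. Since $1/n=o(h^r)$, (5) completes the proof. □

## 4. Constant coefficients and convolution kernels

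For uniform knots, the equivalent kernel of a polynomial smoothing spline is asymptotically a convolution (Silverman, 1984). Call a sequence $L_n\in\mathscr L_m$ *asymptotically translation invariant* if, for some real $k\in L_2(\mathbb R)$ and $h=n^{-1/(2r+1)}$,

$$h\iint_{[0,1]^2}\Big(G_{L_n}(t,s)-\frac1hk\Big(\frac{t-s}h\Big)\Big)^2dt\,ds\to0 .$$

We use three classical results. If a polynomial of degree $l$ is bounded by 1 on $[0,1]$ outside a set of measure $s\le\frac12$, it is bounded by $e^{Cl\sqrt s}$ on $[0,1]$ (Remez). Its derivative there is at most $2l^2$ times its maximum modulus (Markov). Both are in Borwein and Erdélyi (1995). If $k\in L_2(0,\infty)$ and the kernel $k(t+s)$ has rank at most $m$, then the Fourier transform of $k$ is rational of degree at most $m$ (Kronecker; see Peller, 2003).

**Theorem 3.** *Let $L_n\in\mathscr L_m$ and $e=\liminf_n\bar R_n(G_{L_n})/R_n^*-1$.*

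(i) *If every $L_n$ has constant coefficients, then $e\ge cm^{-6}$.*

(ii) *If $r$ is even and $L_n$ is asymptotically translation invariant, then $e\ge c\exp(-2\pi\sqrt m)$.*

**Proof.** We may assume $e<1$. Take $\delta\in(0,1]$ with $\delta>e$, and let $G_T$ be the rescaled kernels of Lemma 5.

(i) Periodic boundary conditions restrict the quadratic form to a subspace of codimension $m$. They therefore change $G_T$ by an operator of rank at most $m$ and norm at most one. The periodic Green operator multiplies $e_\omega$ by $1/q(\omega)$, where $q\ge1$ is a polynomial of degree $2m$. The function $(1/q-H)^2$ has variation $O(m)$ on $[0,1]$, so Lemma 5 gives $\int_0^1(1/q-H)^2\le C\delta$ for large $T$.

On $[0,1]$, $F=qH$ is a polynomial of degree $2m+r$ with $F(1)=0$. Let $E$ be the set where $F\notin[\frac12,2]$. There $|1/q-H|\ge(1-\omega)/2$, so $|E|^3\le C\delta$. If $|E|\le\frac12m^{-2}$, the Remez and Markov inequalities give $|F'|\le Cm^2$, and $E$ contains an interval of length $cm^{-2}$ ending at 1. In either case $|E|\ge cm^{-2}$, whence $\delta\ge cm^{-6}$.

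(ii) After passing to a subsequence and dilating $k$, we have $\iint(G_T(t,s)-k(t-s))^2=o(T)$. Hence $k$ is even, and its Fourier transform $F$ satisfies $(2\pi)^{-1}\int F^2\le v+C\delta$.

For any fixed side length, some diagonal square of that size carries error $o(1)$. On such squares we can pass to the limit in $0\le G_T\le I$, in the rank bound and in (6). This shows that $0\le F\le1$, that $k(t+s)$ has rank at most $m$ on $(0,\infty)^2$, and that

$$\langle\varphi-k*\varphi,\varphi\rangle\le\|\varphi^{(r)}\|\,\|\varphi\|\qquad(\varphi\in C_c^\infty).$$

Concentrating the spectrum of $\varphi$ at one frequency gives $F\ge H$ almost everywhere. Consequently

$$\int_0^1H(F-H)+\int_1^\infty F^2\le C\delta . \tag{9}$$

By Kronecker's theorem and evenness, $F$ is a rational function of $x=\omega^2-1$ of degree at most $m$. Regard all functions as functions of $x$. Since $r$ is even, $Z=(F-1+\omega^r)/F$ is rational in $x$, with at most $2m+r$ finite zeros and poles in total.

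Write $\delta=\exp(-N)$; we may assume $N$ is large. Let $E$ be the set of $x\in[\delta^{1/3},\frac12]$ at which

$$x\,(F-H)(-x)+F(x)^2\le\delta/x .$$

By (9), the rest of this interval has $dx/x$-measure at most $C$. On $E$ we have $|Z(-x)|\le C\delta/x^3$ and $|Z(x)|\ge c(x^3/\delta)^{1/2}$. Therefore

$$\int_E\log\Big|\frac{Z(x)}{Z(-x)}\Big|\,\frac{dx}x\ge\frac{N^2}4-CN .$$

We finish with the argument of Newman (1964). For every complex $z$,

$$\int_0^\infty\Big|\log\Big|\frac{x+z}{x-z}\Big|\Big|\,\frac{dx}x\le\frac{\pi^2}2,$$

because replacing $z$ by $|z|$ can only increase the integrand. Summing over the zeros and poles of $Z$ gives $N^2/4-CN\le\pi^2(m+r/2)$. Thus $N\le2\pi\sqrt m+C$. □

Since $2\pi<\pi\sqrt6$, Theorems 2 and 3 show that, for even $r$ and large $m$, no asymptotically translation-invariant sequence minimizes (2) asymptotically over $\mathscr L_m$.

**Remark.** The operators in Theorem 2 depend on $n,\sigma,Q$ and $r$, and their coefficients vary rapidly. The theorem describes what (1) can achieve, rather than a convenient way to compute it. For odd $r$, it confines the constant in the exponent to $[\gamma_r,\pi\sqrt6]$ and leaves the exact value open.
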